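\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Iout}{I_{\mathrm{out}}}
\newcommand{\Iin}{I_{\mathrm{in}}}

\begin{document}
\title{Computing Kendall Distances Between Rankings: Hardness on Y-trees and Approximation Schemes for Graphs of Fixed Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kendall distance counts the swaps of neighbors needed to turn one ranking into another. When the positions are the vertices of an unweighted graph, computing this count is the token swapping problem. We prove that the problem is NP-complete already on Y-trees, that is, on trees with three leaves. The earlier hardness proof for trees requires unbounded degree. We also give a polynomial-time approximation scheme on the subdivisions of any fixed connected graph $H$, and on trees with a bounded number of leaves. With the known algorithms for paths and cycles, our results classify all shapes: on subdivisions of $H$ the problem is polynomial if $H$ is a path or a cycle, and otherwise it is NP-complete and has an approximation scheme. The proofs use an unbalanced stream of tokens as a clock, a branch-by-branch count of swaps, and balanced systems of routes.

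\medskip\noindent\textbf{Keywords: }Permutations, rankings, Kendall distance, token swapping, Y-trees
\end{abstract}

\section{Introduction}

Any system that compares or merges rankings, whether of web pages, applicants or genes, needs a measure of how far apart two rankings are. A standard choice is the Kendall distance, the least number of swaps of neighboring elements that turns one ranking into the other. It equals the number of inversions and is therefore easy to compute~\cite{Knuth}.

The Kendall distance presumes that the positions lie on a line. Farnoud, Su, Puleo and Milenkovic~\cite{FSPM} argued that similarity is often described by a tree, and they singled out the first tree beyond the line: the \emph{Y-tree}, in which three paths meet at one vertex. In one of their examples the paths are three political parties, each ordered by distance from a common center. They allow every transposition and charge it the tree distance between its two vertices. On a path with unit edges this gives half of Spearman's footrule~\cite{FM}. On a Y-tree they compute the distance in linear time when the rankings differ by a single cycle, and approximate it within $4/3$ in general.

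We study the Kendall distance in the same setting. Only adjacent vertices may be transposed, at unit cost. This is the unit case of the extended-tree weights of~\cite{FMT}. One gets the same distance by allowing every transposition and charging the \emph{square} of the distance between its vertices. On an arbitrary graph the problem is called \emph{token swapping}~\cite{Yamanaka}. On trees it goes back to the work of Akers and Krishnamurthy on interconnection networks~\cite{AK}.

Exact polynomial algorithms are known for paths, cycles~\cite{Jerrum}, stars~\cite{AK}, brooms~\cite{Vaughan} and a few other classes; see the survey in~\cite{Biniaz}. There are $2$-approximations on trees~\cite{AK,Yamanaka}. On general graphs there is a $4$-approximation, and the problem is APX-hard~\cite{Miltzow}. Biniaz et al.~\cite{Biniaz} proved hardness on subdivided stars when tokens have weights and colors. Aichholzer et al.~\cite{Aichholzer} proved that the original problem is NP-complete on trees. Their trees have unbounded degree and an unbounded number of leaves, and they asked where the boundary between easy and hard trees lies.

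We locate this boundary in terms of the \emph{shape} of the graph, by which we mean a fixed connected graph $H$ whose edges may be subdivided arbitrarily. There are three contributions. First, the problem is NP-complete on unweighted Y-trees. Thus two leaves are easy and three are hard. Second, it is NP-complete for every shape other than a path or a cycle (both in Theorem~\ref{thm:hard}). Third, for every fixed shape and every fixed $\varepsilon>0$, it can be approximated within $1+\varepsilon$ in polynomial time (Theorem~\ref{thm:ptas}). We know of no earlier approximation scheme, even for Y-trees.

Several ingredients have precedents. The distinction between balanced and unbalanced traffic among three branches comes from~\cite{FSPM}. Long queues of tokens that impose an order, and replication that makes small errors harmless, appear in~\cite{Aichholzer}, although our source problem and lower bound are different. The approximation scheme uses the averaging argument of the shifting technique~\cite{Baker}, and it groups positions into intervals, as is done for dense arrangement problems~\cite{AFK}.

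Section~\ref{sec:pre} fixes notation. Section~\ref{sec:hard} proves the hardness results, Section~\ref{sec:ptas} describes the approximation scheme, and Section~\ref{sec:end} lists remaining questions.

\section{Mathematical Preliminaries}\label{sec:pre}

Let $G$ be a simple, connected, unweighted graph on $n$ vertices, and let $\varphi(a,b)$ be the distance between vertices $a$ and $b$. A \emph{ranking} is a bijection from the vertices to a set of $n$ \emph{tokens}. A \emph{swap} exchanges the tokens at the ends of an edge. A \emph{transform} from $\pi$ to $\sigma$ is a sequence of swaps turning $\pi$ into $\sigma$. The least length of a transform is the \emph{Kendall distance} $d_G(\pi,\sigma)$. The \emph{source} of a token $x$ is $\pi^{-1}(x)$ and its \emph{target} is $\sigma^{-1}(x)$. The \emph{displacement} is
\[
D(\pi,\sigma)=\sum_x\varphi\bigl(\pi^{-1}(x),\sigma^{-1}(x)\bigr).
\]
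The following bounds are standard~\cite{FM,Miltzow,Yamanaka}.

\begin{lm}\label{lem:basic}
We have $\frac12D(\pi,\sigma)\le d_G(\pi,\sigma)\le\min\{2D(\pi,\sigma),\binom n2\}$. A transform satisfying the upper bound can be found in polynomial time.
\end{lm}
\begin{proof}
A swap changes $D$ by at most two. A cycle $(v_1\,\dots\,v_k)$ is a product of the transpositions $(v_i\,v_{i+1})$, $i<k$, and a transposition $(a\,b)$ takes at most $2\varphi(a,b)-1$ swaps. For the last bound, repeatedly bring the correct token to a leaf of a spanning tree and discard that leaf.
\end{proof}

A \emph{branch vertex} is a vertex of degree at least three. A \emph{star-tree} is a tree with exactly one branch vertex $v_c$. Its \emph{branches} are the components left after deleting $v_c$, and the \emph{depth} of a vertex is its distance from $v_c$. A Y-tree is a star-tree with three branches. Indices of branches, types and colors are taken modulo $3$. All constants implicit in $O(\cdot)$ are absolute.

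\section{Kendall Distances on Y-trees: NP-Completeness}\label{sec:hard}

The reduction sends a long stream of tokens around three branches in the direction $B_0\to B_1\to B_2\to B_0$. This stream acts as a clock. A few other tokens travel against it, and each may do so at any time within a prescribed window. The order in which they travel affects the cost, and the preferences among their three directions are cyclic. We use this to encode a quadratic function of binary variables.

The main difficulty is that a transform may park tokens in a wrong branch, and parking can save swaps~\cite{Biniaz}. We therefore begin with a lower bound that holds for every transform.

\subsection{Step 1: Counting swaps in a branch}

Fix three branches $B_0,B_1,B_2$ of a star-tree and positive integers $n_i\le|B_i|$. Call $v_c$ and the $n_i$ shallowest vertices of each $B_i$ \emph{active}. A token is active if its source is active, and \emph{passive} otherwise. In a \emph{transit instance}, every passive token has its target equal to its source, and every active token has its source and target in different sets among $\{v_c\},B_0,B_1,B_2$. Passive tokens are included so that the argument covers other shapes too.

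Consider a transform for such an instance. An active token with source in $B_i$ \emph{exits} $B_i$ at the first swap that brings it to $v_c$. An active token with target in $B_i$ \emph{enters} $B_i$ at the last swap that takes it away from $v_c$. We use these two words only in this sense. Define:
\begin{itemize}
\item $\Iout$, the number of pairs of active tokens with sources in the same branch, for which the token with the deeper source exits first;
\item $\Iin$, the number of pairs of active tokens with targets in the same branch, for which the token with the shallower target enters first;
\item $h_i(t)$, the number of exits from $B_i$ minus the number of entries into $B_i$ in the first $t$ swaps;
\item $W$, the sum of $|h_i(t)|$ over all $(i,t)$ such that swap $t$ is an entry into $B_i$.
\end{itemize}
The pairs counted by $\Iout$ and $\Iin$ are called \emph{inversions}. Put $d_0=\sum_i n_i(n_i+1)/2$.

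A \emph{tour} is an ordering of the active tokens in which the first has source $v_c$, the last has target $v_c$, and the target of each token is in the same branch as the source of the next. Its inversions are counted by letting the tokens exit and enter in this order.

\begin{lm}\label{lem:count}
Every transform for a transit instance has length at least $d_0+\Iout+\Iin+W$. Every tour yields a transform of length $d_0+\Iout+\Iin$.
\end{lm}
\begin{proof}
Fix $i$. Call an active token \emph{old} if its source is in $B_i$ and it has not exited, and \emph{new} if it has entered $B_i$. We count four disjoint kinds of swaps on the path $B_i\cup\{v_c\}$, according to the status of the two tokens just before the swap.

\emph{Both are old.} Each pair counted by $\Iout$ in $B_i$ requires such a swap.

\emph{Both are new.} Each pair counted by $\Iin$ in $B_i$ requires such a swap.

\emph{Exactly one is old.} Let $y$ be the $j$th token to exit $B_i$. Just afterwards, $B_i$ contains $n_i-j$ old tokens and at most $|B_i|-n_i$ of its own passive tokens. It therefore contains at least $j$ other tokens. Each of these was at $v_c$ while $y$ was old, and is now deeper than $y$. So it has been swapped with $y$ since it was last at $v_c$. Summing over $j$ gives $n_i(n_i+1)/2$ swaps.

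\emph{One is new and the other is neither old nor new.} Let $x$ enter at time $t$, and put $h=h_i(t)$. Then $x$ has depth one, and $B_i$ contains exactly $n_i-h$ tokens that are old or new. If $h>0$, at least $h$ tokens in $B_i$ are neither old, nor new, nor its own passive tokens. Each must visit $v_c$ again, and must pass $x$ to do so. If $h<0$, at least $|h|$ of the branch's own passive tokens are outside it, and each must pass $x$ to reach its target. In both cases $x$ takes part in at least $|h|$ swaps of this kind.

Summing over $i$ proves the lower bound.

Given a tour, first sort the active tokens in each branch into tour order, with the earliest at the top. This takes $\Iout$ swaps. Then repeatedly swap the token at $v_c$ down past all old tokens of its target branch, which brings the next token of the tour to $v_c$. This takes $d_0$ swaps in total. Finally, sort the branches with $\Iin$ swaps.
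\end{proof}

\subsection{Step 2: From schedules to rankings}

A \emph{job system} consists of $m\ge3$ jobs. Each job $x$ has a color $c(x)\in\{0,1,2\}$ and a \emph{window} $[l_x,r_x]$, a nonempty interval of the \emph{slots} $1,\dots,T$. We require that
\begin{enumerate}
\item each color has $m/3$ jobs;
\item no slot is an endpoint of the windows of two different jobs;
\item windows of the same color are nested or disjoint.
\end{enumerate}
A \emph{schedule} $\psi$ assigns to each job a slot in its window. Jobs may share a slot. A schedule is \emph{extreme} if each job is at an endpoint of its window, in which case no slot is shared.

Put $\omega(i,i+1)=1$, $\omega(i,i-1)=-1$ and $\omega(i,i)=0$. The \emph{energy} and the \emph{crowding} of a schedule are
\[
E(\psi)=\sum_{\psi(y)<\psi(x)}\omega\bigl(c(y),c(x)\bigr),
\qquad
Q(\psi)=\sum_k|\psi^{-1}(k)|^2 .
\]
The next lemma says that the Kendall distance measures energy, and that any gain from parking is controlled by crowding.

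\begin{lm}\label{lem:jobs}
From a job system one can construct, in time polynomial in $m$ and $T$, the active part of a transit instance $(\pi,\sigma)$ and an integer $d_1$ such that, on every star-tree $G$ with this active part,
\[
\min_{\psi}\bigl(E(\psi)-200\,Q(\psi)\bigr)\le d_G(\pi,\sigma)-d_1\le\min_{\psi\ \mathrm{extreme}}E(\psi)+m .
\]
\end{lm}
\begin{proof}
Put $g=2000m^2$ and $M=(T+1)g+m/3$. There are three kinds of active tokens.
\begin{itemize}
\item For each $i$ there are $M$ \emph{clock tokens of type $i$}, going from $B_i$ to $B_{i+1}$. They are numbered so that their sources have increasing depth and their targets have decreasing depth.
\item Each job $x$ of color $i$ is a token going from $B_{i+1}$ to $B_i$. Exactly $s_x=(r_x+\frac34)g$ clock sources in $B_{i+1}$ are shallower than its source. Exactly $e_x=(l_x+\frac14)g$ clock targets in $B_i$ are deeper than its target.
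\item A \emph{first} token goes from $v_c$ to the deepest active vertex of $B_0$. A \emph{last} token goes from that vertex to $v_c$.
\end{itemize}
These rules order the sources and the targets in each branch, and each branch has equally many of both. So they define a transit instance. Let $\nu$ be the number of pairs of jobs with the same color and nested windows, and put
\[
d_1=d_0+\nu+\sum_x(s_x-e_x).
\]

\paragraph{Upper bound.}
Let $\psi$ be extreme. Write down $(T+1)g$ rounds of the word $f_0f_1f_2$. For each job $x$ of color $i$, insert the two letters $x\,f_i$ after the letter $f_i$ of round $\rho_x=(\psi(x)+\frac12)g$. Read the $j$th letter $f_i$ as the $j$th clock token of type $i$. With the first and last tokens added, this is a tour.

Let $x$ have color $i$, and let $J_j$ jobs of color $j$ precede it. The number $F_j$ of clock tokens of type $j$ preceding $x$ is $\rho_x+J_j$ or $\rho_x+J_j-1$. In particular $e_x\le F_j\le s_x$. So the number of inversions between $x$ and clock tokens is
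\[
(s_x-F_{i+1})+(F_{i-1}-e_x)\le s_x-e_x+J_{i-1}-J_{i+1}+1 .
\]
The terms $J_{i-1}-J_{i+1}$ sum to $E(\psi)$ over all jobs. Two jobs of the same color form exactly one inversion if their windows are nested, and none if they are disjoint. There are no other inversions, so Lemma~\ref{lem:count} gives the upper bound.

\paragraph{Lower bound.}
Fix any transform, of length $\ell$. An active token is \emph{in transit} if it has exited or is the first token, and it has not entered. At a given time, let $F_i$ and $J_i$ count the clock tokens of type $i$ and the jobs of color $i$ that have exited, and let $\eta=\max_i|h_i|$. The number of tokens in transit is $1+h_0+h_1+h_2\le1+3\eta$. If $u_i$ of them have their targets in $B_i$, then
\[
h_i=(F_i+J_{i-1})-(F_{i-1}+J_i)+u_i-\delta_i ,
\]
where $\delta_i\in\{0,1\}$ accounts for the first and last tokens. Hence, for all $i$ and $j$,
\begin{equation}\label{eq:sync}
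|(F_i-J_i)-(F_j-J_j)|\le4\eta+1 .
\end{equation}

Consider the time at which a job $x$ of color $i$ exits, and let $\eta_x$ be the value of $\eta$ then. At most $3\eta_x$ other tokens are in transit. Thus $x$ forms at least
\[
\max\{0,\,s_x-F_{i+1}\}+\max\{0,\,F_{i-1}-3\eta_x-e_x\}
\]
inversions with clock tokens. By \eqref{eq:sync} this is at least
\[
s_x-e_x+J_{i-1}-J_{i+1}-(7\eta_x+1)+p_x ,
\]
where $p_x=\max\{0,\,F_{i+1}-s_x,\,e_x-F_{i-1}\}$.

Suppose that $y$ has the same color as $x$ and its window lies inside that of $x$. The pair avoids an inversion only if $y$ exits before $x$ and enters after $x$. Then $y$ is in transit when $x$ exits. So the jobs form at least $\nu-\sum_x3\eta_x$ inversions among themselves.

Let $E^*$ be the sum of $\omega(c(y),c(x))$ over pairs of jobs with $y$ exiting before $x$. Lemma~\ref{lem:count} now gives
\begin{equation}\label{eq:lower}
\ell-d_1\ge E^*+\Delta,\qquad \Delta=W+\sum_xp_x-\sum_x(10\eta_x+1).
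\end{equation}
Both $E^*$ and the energy of every schedule have absolute value at most $m^2/2$. We are therefore done if $\Delta\ge m^2$.

We next bound $W$ from below. The function $h_i$ starts and ends at zero. It decreases only at entries into $B_i$, and by at most one at each. If $h_i(t)=\eta>0$, the next $\eta$ entries into $B_i$ contribute at least $(\eta-1)+\dots+0$ to $W$. If $h_i(t)=-\eta$, the last $\eta$ entries into $B_i$ up to time $t$ contribute at least $\eta+\dots+1$. Thus every time $t$ has $\eta(t)$ such entries, its \emph{witnesses}, which contribute at least $\binom{\eta(t)}2$ to $W$.

Let $\eta^*=\max_t\eta(t)$. If $\eta^*\ge30m$, then $\Delta\ge\binom{\eta^*}2-m(10\eta^*+1)\ge m^2$. So assume $\eta^*<30m$. Then $\sum_x(10\eta_x+1)\le300m^2$. By \eqref{eq:sync}, every $F_i$ is always within $121m$ of $F_0$. Consequently the number of entries into each $B_i$ is always within $152m$ of $F_0$.

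Define the slot of a time as $\lfloor F_0/g\rfloor$, and let $\psi(x)$ be the slot in which $x$ exits. If some $\psi(x)$ is outside its window, then $p_x\ge g/4-121m\ge301m^2$, and again $\Delta\ge m^2$. So assume that $\psi$ is a schedule. Only pairs sharing a slot distinguish $E^*$ from $E(\psi)$, and hence
\[
E^*\ge E(\psi)-\tfrac12Q(\psi).
\]

For each slot $k$ with $q_k\ge1$ jobs, let $H_k$ be the largest $\eta_x$ among them, and take the witnesses of a time at which it is attained. Between this time and any of its witnesses, $F_0$ changes by at most $30m+2\cdot152m<g$. So these witnesses lie in slots $k-1$, $k$ and $k+1$. Each entry is therefore used for at most three slots, and $3W\ge\sum_k\binom{H_k}2$. It follows that
\begin{align*}
-\Delta&\le\sum_k\Bigl((10H_k+1)q_k-\frac{H_k(H_k-1)}6\Bigr)\\
&\le\sum_k\Bigl(11H_kq_k-\frac{H_k^2}6+q_k\Bigr)\le183\,Q(\psi).
\end{align*}
With \eqref{eq:lower}, this gives $\ell-d_1\ge E(\psi)-200\,Q(\psi)$.
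\end{proof}

\subsection{Step 3: From chords to schedules}

A \emph{chord system} is a nonempty finite family of real intervals, called chords, whose endpoints are all distinct. Each chord $u$ has a color $0$ or $1$, a positive integer weight $w_u$, and an integer $\lambda_u$. Chords of the same color are nested or disjoint. The \emph{size} of the system is $\sum_u(w_u+|\lambda_u|)$. For $u$ of color $0$ and $v$ of color $1$, put
\[
\chi(u,v)=[\text{the left end of $v$ is in $u$}]-[\text{the right end of $v$ is in $u$}],
\]
where brackets denote indicators. Let $f^*$ be the minimum, over binary variables $z_u$, of
\[
f(z)=\sum_uw_u\lambda_uz_u+\sum_{\substack{u\text{ of color }0\\ v\text{ of color }1}}\chi(u,v)\,w_uw_vz_uz_v .
\]

\begin{lm}\label{lem:chords}
Given a chord system and an integer $\beta\ge1$, one can construct a job system and an integer $E_0$, in time polynomial in the size and $\beta$, with the following properties.
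\begin{enumerate}
\item There are $m=\beta p$ jobs and at most $2m+1$ slots, where $p$ is independent of $\beta$ and polynomially bounded in the size.
\item The least energy of an extreme schedule is $E_0+2\beta^2f^*$.
\item Every schedule satisfies $E(\psi)-200\,Q(\psi)\ge E_0+2\beta^2f^*-400m$.
\end{enumerate}
\end{lm}
\begin{proof}
Let $z_u=0$ select the left end of $u$, and let $z_u=1$ select its right end. For $u$ of color $0$ and $v$ of color $1$, let $S_{uv}$ be $1$ if the selected end of $u$ precedes that of $v$, and $-1$ otherwise. As a multilinear polynomial,
\begin{equation}\label{eq:S}
S_{uv}(z_u,z_v)=S_{uv}(0,0)+2a_{uv}z_u+2a_{vu}z_v+2\chi(u,v)z_uz_v
\end{equation}
with $a_{uv},a_{vu}\in\{0,\pm1\}$. Put $\theta_u=\lambda_u-\sum_vw_va_{uv}$, where $v$ ranges over the chords of the other color. Also put
\[
\mu=\beta\sum_uw_u,\qquad\Lambda=1000\mu+\beta\max_u|\theta_u| .
\]

\paragraph{Fixed jobs.}
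A \emph{well} of depth $b$ is a sequence of $3b$ jobs. Their colors form the word $0^b1^b2^b$ for a well of color $0$, and $2^b0^b1^b$ for a well of color $1$. List the chords in nondecreasing order of length. Give the $j$th chord $u$ two wells of its own color, of depth $b_u=j\Lambda$ at its left end and $b'_u=j\Lambda-\beta\theta_u$ at its right end. All depths are at least $1000\mu$.

Concatenate the wells in the order of the chord endpoints. At the end, append as few jobs as are needed to make the three colors equally frequent, counting also the free jobs defined below. The $j$th job of the resulting sequence has window $\{2j\}$. These are the \emph{fixed} jobs.

A job of color $i\in\{0,1\}$ in slot $k$ has energy
\[
\sum_{y\text{ fixed}}\omega(c(y),i)\sgn(k-\psi(y))
\]
with the fixed jobs. Subtract its value at $k=1$ and call the result $V_i(k)$. Passing a fixed job $y$ changes $V_i$ by $2\omega(c(y),i)$, in two equal steps. Hence $V_0=V_1=0$ between consecutive wells. Within a well of color $i$ and depth $b$ there is an odd slot $o$, its \emph{bottom}, such that
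\[
V_i(k)=\min\{0,\,|k-o|-2b\},\qquad V_{1-i}(k)\ge0 .
\]

\paragraph{Free jobs.}
Let $o_u<o'_u$ be the bottoms of the wells of $u$. Give $u$ a set of $\beta w_u$ \emph{free} jobs of its own color, with windows
\[
[\,o_u+1000j,\ o'_u-1000j\,],\qquad j=1,\dots,\beta w_u .
\]
Their endpoints are distinct odd slots. They lie in the open intervals $(o_u,o_u+2b_u)$ and $(o'_u-2b'_u,o'_u)$, which we call the \emph{walls} of $u$. The three requirements on a job system hold. There are $\mu$ free jobs, and all job counts are proportional to $\beta$. This proves property~1.

\paragraph{Extreme schedules.}
Let $z_u$ be the fraction of the free jobs of $u$ that are at their right endpoints. Moving one of them from left to right changes its value of $V_i$ by $2\beta\theta_u$. So, up to a constant, the energy is
\[
2\beta^2\sum_uw_u\theta_uz_u+\beta^2\sum_{u,v}w_uw_vS_{uv}(z_u,z_v).
\]
By \eqref{eq:S}, the energy equals $E_0+2\beta^2f(z)$, where $E_0$ is the energy with all jobs at their left endpoints. A multilinear function attains its minimum over the unit cube at a vertex. This proves property~2.

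\paragraph{Arbitrary schedules.}
Let $\psi$ minimize $E-200Q$. A slot with $r$ free jobs has at most $r+1$ jobs, so moving a free job out of it lowers $Q$ by at most $2r$.

We claim that each free job is on a wall of its own chord. Suppose that a job of a chord $u$ of color $i$ is not. Any other well of color $i$ in its window belongs to a chord nested in $u$, and so has depth at most $b_u-1000\mu$. The job therefore has $V_i\ge-2b_u+2000\mu$. At its left endpoint it would have $V_i\le-2b_u+1000\mu$. Moving it there raises the energy among free jobs by at most $2\mu$, and raises $-200Q$ by at most $400\mu$. The objective decreases, a contradiction.

So the energy among free jobs depends only on which wall each occupies. Suppose that $r\ge2$ free jobs share a slot. They belong to one chord, and the one with the largest window is at least $1000(r-1)$ slots from its endpoint on that wall. Moving it there lowers $E$ by at least $1000(r-1)>400r$, again a contradiction. Hence each slot has at most two jobs, and $Q(\psi)\le2m$. Finally, moving each free job to its endpoint on the same wall does not increase $E$. This proves property~3.
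\end{proof}

\subsection{Step 4: From graphs to chords}

A \emph{two-page graph} has vertices $1,\dots,N$ and edges colored $0$ or $1$, such that no two edges $ij$ and $i'j'$ of the same color satisfy $i<i'<j<j'$. Let $\alpha(\Gamma)$ be the independence number of a graph $\Gamma$.

Deciding whether $\alpha(\Gamma)\ge a$ is NP-complete for planar graphs~\cite{GJS}. It remains so for two-page graphs, by a standard subdivision argument (compare~\cite{BK,Poljak}). Compute a plane straight-line drawing~\cite{FPP}, and shear it so that the vertices have distinct abscissas. Join the vertices from left to right by a polygonal line, extended to infinity at both ends. Wherever an edge crosses this line, subdivide the edge by two vertices that are consecutive on the line. Each such double subdivision raises $\alpha$ by exactly one. Now color each edge by the side of the line on which it lies, and color edges along the line arbitrarily.

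\begin{lm}\label{lem:graph}
Let $\Gamma$ be a two-page graph with $L$ edges, and let $w=4(L+1)^2$. One can construct in polynomial time a chord system of polynomial size with $|f^*+w\,\alpha(\Gamma)|\le L^2$.
\end{lm}
\begin{proof}
For each vertex $i$, take a chord $u_i=(4i+1,4i+3)$ of color $0$ and a chord $v_i=(4i,4i+2)$ of color $1$, both of weight $w$. For each edge $e$, take a chord of weight $1$ with the color of $e$. Its endpoint at vertex $i$ lies in $(4i,4i+1)$ if the color is $0$, and in $(4i+2,4i+3)$ if the color is $1$. Since edges of one color do not cross, these endpoints can be ordered so that chords of one color are nested or disjoint.

For $e=ij$ with $i<j$, the terms of $f$ joining $e$ to vertex chords are $wz_e(z_{v_j}-z_{v_i})$ if $e$ has color $0$, and $wz_e(z_{u_i}-z_{u_j})$ if it has color $1$. Call $i$ the \emph{head} of $e$ in the first case, and $j$ in the second. Let $\delta_i$ be the number of edges with head $i$, and put
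\[
\lambda_e=0,\qquad\lambda_{v_i}=w/2,\qquad\lambda_{u_i}=w/2+\delta_i-1 .
\]
Since $\chi(u_i,v_i)=-1$, the terms involving only vertex chords sum, for binary $z$, to
\[
\sum_i\Bigl(\frac{w^2}2(z_{u_i}-z_{v_i})^2+w(\delta_i-1)z_{u_i}\Bigr).
\]
The terms joining two edge chords total at most $L^2$ in absolute value. Omit them, and minimize what remains.

If $z_{u_i}\ne z_{v_i}$, changing $z_{v_i}$ gains at least $w^2/2-wL>0$. So a minimum has $z_{u_i}=z_{v_i}=:z_i$ for all $i$. The best choice of $z_e$ for $e=ij$ then contributes $w(z_iz_j-z_{\mathrm{head}(e)})$. The total is
\[
w\Bigl(\sum_{ij\in E(\Gamma)}z_iz_j-\sum_iz_i\Bigr).
\]
Deleting from $\{i:z_i=1\}$ a vertex with a neighbor in this set never increases the expression. Its minimum is therefore $-w\,\alpha(\Gamma)$.
\end{proof}

The four steps give the first main result.

\begin{thm}\label{thm:hard}
Let $H$ be a fixed connected graph with a vertex of degree at least three. Given a subdivision $G$ of $H$, rankings $\pi,\sigma$ and an integer $\ell$, it is NP-complete to decide whether $d_G(\pi,\sigma)\le\ell$. In particular, this holds for Y-trees.
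\end{thm}
\begin{proof}
Membership in NP follows from Lemma~\ref{lem:basic}. Given a two-page graph $\Gamma$ and an integer $a$, apply Lemma~\ref{lem:graph}, then Lemma~\ref{lem:chords} with $\beta=400p$, and then Lemma~\ref{lem:jobs}. Let $A$ be the number of active vertices.

Choose a branch vertex $v_c$ of $H$, and subdivide each edge at $v_c$ into a path of $A+A^2$ edges. Place the active part on $v_c$ and three of these paths, and let every other token start at its target. The transforms given by tours are still available. An optimal transform has fewer than $A^2$ swaps, so on each of the long paths it leaves an edge beyond the active vertices unused. After these edges are deleted, the component of $v_c$ is a star-tree carrying a transit instance. Thus both bounds of Lemma~\ref{lem:jobs} hold for $G$.

Since $400m=\beta^2$, the three lemmas give
\[
\bigl|d_G(\pi,\sigma)-d_1-E_0+2\beta^2w\,\alpha(\Gamma)\bigr|\le\beta^2(2L^2+1)<\beta^2w .
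\]
Hence $\alpha(\Gamma)\ge a$ if and only if $d_G(\pi,\sigma)\le d_1+E_0-\beta^2w(2a-1)$. The construction takes polynomial time. Y-trees are the subdivisions of $H=K_{1,3}$.
\end{proof}

\section{General Shapes: An Approximation Scheme}\label{sec:ptas}

Let $G$ have at least one branch vertex, and let the degrees of its branch vertices sum to at most $\kappa$. Subdivision does not change this sum.

For an integer radius $R\ge1$, the \emph{core} is the set of vertices within distance $R$ of a branch vertex. It has at most $2\kappa R$ vertices. The components of the subgraph induced by the core are the \emph{hubs}. The components outside the core are paths, called \emph{corridors}. At most $\kappa$ \emph{cut edges} join hubs to corridors. Beyond each cut edge of a corridor there are $R$ vertices of degree two and then a branch vertex.

Fix an optimal transform, of length $d$, and let $N(R)$ be its number of swaps on cut edges. Different radii have disjoint sets of cut edges, so $\sum_RN(R)\le d$. For positive integers $a$ and $R_0$, the sum of $1/R$ over $R_0\le R<2^aR_0$ is at least $a/2$. Therefore
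\begin{equation}\label{eq:shift}
R\,N(R)\le2d/a\qquad\text{for some $R$ with }R_0\le R<2^aR_0 .
\end{equation}
We use \eqref{eq:shift} twice. A large radius reduces the problem to hubs with about $\sqrt d$ vertices. A small radius then splits a transform in each hub into a bounded number of easy phases.

\subsection{Balanced routes}

\begin{lm}\label{lem:cut}
Suppose that we are given $\pi$, $\sigma$, $R$ and $N\le R/2$, and that some transform from $\pi$ to $\sigma$ has length $\ell$ and at most $N$ swaps on cut edges. In time $(n+R)^{O(\kappa)}$ one can find rankings $\pi',\sigma'$, which agree outside the core and put the same tokens in each hub, and transforms from $\pi$ to $\pi'$ and from $\sigma'$ to $\sigma$, whose total length $\ell'$ satisfies
\[
\ell'+\sum_{\text{hubs }Z}d_Z(\pi',\sigma')\le\ell+O(\kappa RN).
\]
\end{lm}
\begin{proof}
Contract each hub and each corridor to a vertex, keeping parallel cut edges. A \emph{route} for a token is a walk in this multigraph from its source to its target. A \emph{plan} assigns a route to each token, so that the total length is at most $2N$ and each cut edge is used equally often in both directions. Tokens with nonempty routes are \emph{travelers}; there are at most $2N$. Tokens in corridors with empty routes are \emph{residents}. A route \emph{traverses} a corridor if it comes in by one cut edge and next leaves by the other.

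The \emph{price} of a plan is the number of pairs of residents of a common corridor whose order differs in $\pi$ and $\sigma$, plus the following amounts for each traveler:
\begin{itemize}
\item if its source is in a corridor, the number of residents lying, in $\pi$, between it and the first edge of its route;
\item if its target is in a corridor, the number of residents lying, in $\sigma$, between it and the last edge of its route;
\item for each traversal of a corridor, the number of residents of that corridor.
\end{itemize}
The assumed transform defines a plan. Each unit of its price forces a different swap inside a corridor. So the price is at most the number of corridor swaps in that transform.

\paragraph{Finding a plan.}
Let $S$ be the set of tokens whose source and target lie in the same corridor. Modify the price by counting all members of $S$ as residents, and by subtracting, for each traveler in $S$, the number of reversed pairs it forms with members of $S$ in its corridor. This changes the price of any plan by $O(N^2)$.

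The modified price is a constant plus a sum over tokens. The term for a token is a sum of contributions from the first edge, the last edge and the consecutive pairs of edges of its route. We can therefore minimize it by dynamic programming, adding one edge at a time. A state records the current token, the last edge of its route, and the number of uses of each directed cut edge so far. This takes time $(n+R)^{O(\kappa)}$ and gives a plan whose price is within $O(N^2)$ of the minimum. From now on, travelers and residents refer to this plan.

\paragraph{Executing the plan.}
Obtain $\sigma'$ from $\sigma$ by moving each traveler in a corridor to the end through which its route arrives, keeping the order of the residents. Define $\pi'$ to agree with $\sigma'$ in the corridors. In each hub, $\pi'$ keeps the non-travelers at their sources and fills the other vertices with the travelers whose targets are in that hub.

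Starting from $\pi$, move each traveler in a corridor to the end through which its route departs, and sort the residents into their order in $\sigma$. The residents of each corridor, if any, now form a contiguous \emph{block}. These moves and the transform from $\sigma'$ to $\sigma$ cost the price without its traversal terms, plus $O(N^2)$ swaps between travelers.

Call the components left after deleting the blocks \emph{regions}. Together they have $O(\kappa R)$ vertices. Each block will be shifted at most $N$ times by one position, so it never reaches a branch vertex. A block in a corridor ending at a leaf covers that leaf and will not be shifted. Thus every region contains a branch vertex, and the partition of the branch vertices into regions never changes. We use this partition to identify regions over time. The branch vertices of a hub lie in one region, the region of that hub.

Take the travelers one at a time. Each starts in the region of the first hub on its route. Consecutive hubs on a route have the same region unless the route traverses a corridor with a block between them. For each such traversal, swap the traveler along a shortest path in its region to the appropriate end of the block, and then through the block. The block shifts one position in the opposite direction, and no other token changes region. There are at most $N$ traversals. So the cost is the traversal terms of the price, plus $O(\kappa RN)$ swaps inside regions.

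We claim that the blocks now stand where they do in $\sigma'$. Orient a corridor with two cut edges from left to right. Let $b$ routes begin by leaving it on the left, and let $b'$ routes end by arriving on the left. Let there be $t$ traversals from left to right and $t'$ from right to left. Balance on the left cut edge gives $t+b'=t'+b$. The offset of the block from the left end has changed from $b$ to $b-t+t'=b'$, as claimed. For a corridor with one cut edge, balance gives $b=b'$ directly.

Every traveler is now in the region containing its position in $\pi'$, and so is within distance $O(\kappa R)$ of that position. The non-travelers of the hubs have made $O(\kappa RN)$ steps in total. The displacement to $\pi'$ is thus $O(\kappa RN)$, and Lemma~\ref{lem:basic} reaches $\pi'$ at that cost. Hence $\ell'$ is at most the number of corridor swaps in the assumed transform, plus $O(\kappa RN)$.

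\paragraph{The hubs.}
Apply to $\pi'$ just those edge swaps of the assumed transform that lie inside hubs. A token of a hub that is a traveler in neither of the two plans follows its original trajectory and reaches its target. At most $4N$ other tokens are in the core, and each is in its target hub. By Lemma~\ref{lem:basic}, a further $O(\kappa RN)$ swaps inside the hubs produce $\sigma'$. Adding the two estimates proves the lemma.
\end{proof}

\subsection{Additive error}

\begin{lm}\label{lem:add}
For fixed $\kappa$ and a fixed integer $a\ge1$, one can find in polynomial time a transform of length at most $d_G(\pi,\sigma)+O(\kappa^2n^2/a)$.
\end{lm}
\begin{proof}
Put $R_0=\lfloor n/(a2^a)\rfloor$. If $R_0<2$, then $n$ is bounded and exhaustive search suffices. Otherwise fix an optimal transform. By \eqref{eq:shift} and Lemma~\ref{lem:basic}, some radius satisfies
\[
\frac n{a2^{a+1}}\le R\le\frac na,\qquad R\,N(R)\le\frac{n^2}a .
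\]
Split the transform into $P\le1+3N(R)/R$ consecutive \emph{phases}, each with at most $\lfloor R/2\rfloor$ swaps on cut edges. Let $\ell_j$ be the length of phase $j$. We have
\begin{equation}\label{eq:phases}
PR^2\le4n^2/a,\qquad\text{and so}\qquad P\le a4^{a+2}.
\end{equation}

Deleting the cut edges and the edges at branch vertices leaves at most $2\kappa+1$ paths. Divide them into at most $aP+2\kappa+1$ subpaths, called \emph{cells}, with at most $\lceil n/(aP)\rceil$ vertices each. Any rearrangement within the cells takes at most $n^2/(2aP)$ swaps, none of them on cut edges.

The \emph{itinerary} of a token lists its cell at the start and after each phase. The number of possible itineraries is bounded in terms of $a$ and $\kappa$. The algorithm can therefore try all values of $R$ and $P$, and all possible numbers of tokens with each itinerary. For the correct guess, assign itineraries to the tokens with these multiplicities, in any way consistent with their sources and targets. Choose any rankings $\pi=\pi_0,\pi_1,\dots,\pi_P=\sigma$ that follow the assigned itineraries.

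For any two cells, the number of tokens going from one to the other between $\pi_{j-1}$ and $\pi_j$ is the same as in phase $j$. So $\pi_{j-1}$ can be turned into $\pi_j$ by rearranging within cells, performing the edge swaps of phase $j$, and rearranging within cells again. This transform has length at most $\ell_j+n^2/(aP)$, with at most $\lfloor R/2\rfloor$ swaps on cut edges.

Apply Lemma~\ref{lem:cut} to each pair $\pi_{j-1},\pi_j$. Finish inside the hubs with $O(\kappa^2R^2)$ swaps, using Lemma~\ref{lem:basic}. By \eqref{eq:phases}, the total length is at most
\[
\sum_j\ell_j+\frac{n^2}a+O(\kappa^2PR^2)=d_G(\pi,\sigma)+O(\kappa^2n^2/a).
\]
The algorithm discards guesses that are inconsistent or admit no plan, and returns the shortest transform found.
\end{proof}

\subsection{Relative error and computational complexity}

\begin{thm}\label{thm:ptas}
Fix $\kappa$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm which, given rankings $\pi,\sigma$ on a connected graph $G$ whose branch vertices have degree sum at most $\kappa$, finds a transform of length at most $(1+\varepsilon)\,d_G(\pi,\sigma)$.
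\end{thm}
\begin{proof}
If $G$ has no branch vertex, it is a path or a cycle, and an optimal transform can be found in polynomial time~\cite{Knuth,Jerrum}. Otherwise write $d=d_G(\pi,\sigma)$ and $D=D(\pi,\sigma)$, and assume $D>0$. Let $a\ge8$ be an integer, and apply \eqref{eq:shift} with $R_0=\lceil\sqrt D\,\rceil$. Since $d\le2D\le2R^2$, the resulting radius has $N(R)\le R/2$.

The algorithm tries all $R$ with $R_0\le R<2^aR_0$ and all $N\le R/2$, and keeps the shortest result. For the correct values, Lemma~\ref{lem:cut} reduces the problem to the hubs with error $O(\kappa d/a)$. The hubs have at most $2\kappa R$ vertices in total, and $(2\kappa R)^2=O(\kappa^24^ad)$ because $D\le2d$. Each hub has a branch vertex, and the degrees of its branch vertices sum to at most $\kappa$. Solve each hub by Lemma~\ref{lem:add}, with $a4^a$ in place of $a$. The total error is $O(\kappa^4d/a)$, which is at most $\varepsilon d$ when $a$ is a large enough multiple of $\kappa^4/\varepsilon$.
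\end{proof}

The theorem covers the subdivisions of any fixed connected graph. It also covers trees with a bounded number $k$ of leaves, for which one may take $\kappa=3k$. The exponent of the running time grows very quickly with $\kappa$ and $1/\varepsilon$, so the algorithm is not practical. On the other hand, $d_G$ is an integer below $n^2$. By Theorem~\ref{thm:hard}, no scheme for Y-trees can run in time polynomial in both $n$ and $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}\label{sec:end}

On the subdivisions of a fixed connected graph, the Kendall distance can be computed in polynomial time when the graph is a path or a cycle. For every other shape, starting with the Y-tree, the decision problem is NP-complete and there is a polynomial-time approximation scheme.

Our reduction needs three long branches. It does not settle the case of a star with only two subdivided edges, which was raised in~\cite{Aichholzer,Biniaz}. We also leave open whether the scheme can be made to run in time $F(\kappa,\varepsilon)\,n^{O(1)}$ for some function $F$.

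\end{document}
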